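\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mem}{\mathrm{mem}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Memory Prediction Excess with Hidden States:\\ The Sharp Order of the Memory Length at Every Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

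\begin{document}
\maketitle

\begin{abstract}
How many recent observations must be kept in order to predict the next one almost as well as with the whole history? In the framework of the Memory Prediction Excess (MPE), Jiang showed that the finite-history MPE of an $m$-th order Markov chain saturates at memory length $m$. We extend this theorem to time-homogeneous hidden Markov processes, with no stationarity, mixing or positivity assumption. Let $\Gamma_k$ be the supremum, over all times, of the gap between the MPE and its version with memory length $k$. If there are $d$ hidden states, and the last $m$ observations locate the current state in one of $r$ classes, then
\[
\sum_{k\ge m}\Gamma_k^2\le C\,(d-r)
\]
with an absolute constant $C$. The case $r=d$ is saturation, and the case $m=0$, $r=1$ applies to every such process.

It follows that a memory of length $O(d/\varepsilon^2)$ comes within $\varepsilon$ of the full-history accuracy at every time. A binary example shows that this order is optimal in $d$ and $\varepsilon$ jointly. By comparison, Sharan, Kakade, Liang and Valiant obtained the length $O(\varepsilon^{-2}\log d)$ for the error averaged over time. The entropy method loses a factor $\log d$ in our problem. We remove it by proving an inequality for arbitrary finite families of processes, using a trace-norm potential.
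\end{abstract}

\tableofcontents

\section{INTRODUCTION}

A predictor with limited memory must discard old observations, and it is a basic problem to determine what this costs. For a Markov chain of finite order, a long enough window costs nothing. When the state of the chain is hidden, every old observation may matter, and the question becomes quantitative. It has been approached from several directions.

One direction works with the probability of a correct guess at a fixed time $n$. The work \cite{jiang} introduced the Memory Prediction Excess $\Delta_n^{\mem}$, its finite-history version $\Delta_{n,k}^{\mem}$ (FH-MPE), and the least memory length $L_n$ at which the two agree. It showed that the FH-MPE is nondecreasing in $k$. For an $m$-th order Markov chain it showed that the FH-MPE is constant for $k\ge m$, so that $L_n\le m$. No rate is given there for processes of infinite Markov order.

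A second direction uses entropy. For hidden Markov processes with $d$ states, Sharan, Kakade, Liang and Valiant \cite{sklv} proved that a window of length $O(\varepsilon^{-2}\log d)$ has $\ell_1$ error at most $\varepsilon$ \emph{on average over time}, with a matching lower bound for large $d$. Among their future directions, they propose evaluating the predictor only at a chosen set of times. An earlier averaged bound, for individual sequences, is due to Feder, Merhav and Gutman \cite{fmg}, and Park and Tu \cite{parktu} recently extended the averaged theory to continuous state spaces. For \emph{stationary} processes no averaging is needed; see Han, Jiang and Wu \cite[Proposition~2]{hjw}, who trace the estimate to Birch \cite{birch}.

A third direction is filter stability. When all transition probabilities and emission densities are positive, the Bayes risk with a finite window converges exponentially fast, at a rate depending on the parameters \cite{ciw}. Without such assumptions, the one-step predictor is still known to forget the initial state asymptotically; see the discussion in \cite{rvh}. Closest in spirit to our question is a result on a different quantity. Norris, Peres and Zhai \cite{npz} showed that, in any chain with $d$ states, the probability of first visiting a given state at time $k$ is at most $d/k$.

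The present work gives a bound that holds at each individual time, as in \cite{jiang}, and depends only on the number of states, as in \cite{sklv}. Our main result, Theorem~\ref{thm:main}, is the inequality displayed in the abstract. Together with Theorem~\ref{thm:lower}, it gives
\begin{equation}\label{eq:intro}
\sup\,\bigl(\Delta_n^{\mem}-\Delta_{n,k}^{\mem}\bigr)\;\asymp\;\sqrt{\frac{d-1}{k+d}}\qquad(d\ge1,\ k\ge0).
\end{equation}
The supremum is over all $n\ge k$ and all time-homogeneous hidden Markov processes with $d$ states on a given alphabet of at least two letters, and the implied constants are absolute. The bound of \cite{sklv} therefore fails at individual times: the dependence on the number of states changes from $\log d$ to $d$. We know of no earlier bound of this kind. The main difficulty is the upper bound. The entropy method can be adapted to give $d\log d$ in place of $d$, and most of the paper is spent removing the logarithm.

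Section~\ref{sec:def} contains the definitions. Section~\ref{sec:basic} reduces the problem to one about a finite family of laws and records what the entropy method gives. Section~\ref{sec:family} proves the inequality for finite families. Section~\ref{sec:hmm} derives the saturation theorem, its sharpness, and the order of the minimal memory length.

\section{DEFINITION OF THE MEMORY DEFICIT}
\label{sec:def}

This section introduces the quantity to be bounded, the class of processes, and an auxiliary quantity used in the proofs. Throughout, $\{X_n\}_{n\ge1}$ takes values in a finite set $\A$. Logarithms are natural, and $\TV(p,q)=\frac12\sum_a|p(a)-q(a)|$.

\subsection{Notation for Histories and Prediction Accuracies}

We follow the notation of \cite{jiang}. Write $X_i^j=(X_i,\dots,X_j)$, which is empty if $i>j$. For $0\le k\le n$, let $\pi_{n,k}$ be the conditional law of $X_{n+1}$ given $X_{n-k+1}^n$, and put
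\[
M_{n,k}=\max_a\pi_{n,k}(a),\qquad
\Delta_{n,k}^{\mem}=\E[M_{n,k}]-\max_a\Pp(X_{n+1}=a),\qquad
\Delta_n^{\mem}=\Delta_{n,n}^{\mem}.
\]
By Jensen's inequality, $\Delta_{n,k}^{\mem}$ is nondecreasing in $k$. This is the monotonicity theorem of \cite{jiang}.

\begin{definition}[Memory deficit]
For $k\ge0$, the \textbf{memory deficit} and its total variation counterpart are
\[
\Gamma_k=\sup_{n\ge k}\bigl(\Delta_n^{\mem}-\Delta_{n,k}^{\mem}\bigr),\qquad
V_k=\sup_{n\ge k}\E\bigl[\TV(\pi_{n,n},\pi_{n,k})\bigr].
\]
\end{definition}

Monotonicity and the inequality $\max_ap(a)-\max_aq(a)\le\TV(p,q)$ give
\begin{equation}\label{eq:mono}
0\le\Gamma_{k+1}\le\Gamma_k\le V_k.
\end{equation}

\subsection{Hidden Markov Processes and Visible Partitions}

To treat Markov chains and hidden Markov processes together, we record how much of the state can be read from recent observations.

\begin{definition}[Hidden Markov process]\label{def:hmm}
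We call $\{X_n\}$ a \textbf{hidden Markov process with $d$ states} if there are random variables $S_0,S_1,\dots$ in $[d]=\{1,\dots,d\}$ and a kernel $\Pi$, not depending on $n$, such that
\[
\Pp(X_{n+1}=a,\ S_{n+1}=s\mid S_0^n,X_1^n)=\Pi(S_n;a,s)\qquad(n\ge0).
\]
The law of $S_0$ is arbitrary. We write $P_s$ for the law of $(X_1,X_2,\dots)$ when the process starts from $s$.
\end{definition}

\begin{definition}[Visible partition]
Let $m\ge0$. A partition of $[d]$ into nonempty classes is \textbf{$m$-visible} if, for every $n\ge m$, the class containing $S_n$ is almost surely a function of $X_{n-m+1}^n$.
\end{definition}

The usual model with a transition matrix and an emission matrix is a special case of Definition~\ref{def:hmm}. The partition with one class is always $0$-visible. For a homogeneous $m$-th order Markov chain, let $S_n$ be the word formed by the last $\min(n,m)$ observations. The partition into singletons is then $m$-visible.

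\subsection{One-Step Disagreement of a Finite Family}
\label{subsec:pairs}

In this subsection $P_1,\dots,P_d$ are \emph{arbitrary} probability measures on $\A^{\mathbb N}$. For a finite word $x$, let $P_s(x)$ be the probability that the sequence begins with $x$. Let $p_s^x(a)=P_s(xa)/P_s(x)$, and take $p_s^x$ uniform if $P_s(x)=0$. Define
\[
u(x,s,t)=\TV(p_s^x,p_t^x).
\]

A \textbf{weight vector} is a vector $\mu\in[0,1]^d$ with $\sum_s\mu(s)\le1$. Put $P_\mu=\sum_s\mu(s)P_s$, and define a measure on $\A^j\times[d]^2$ by
\begin{equation}\label{eq:J}
J_j^\mu(x,s,t)=\frac{\mu(s)P_s(x)\,\mu(t)P_t(x)}{P_\mu(x)}\qquad(0/0=0).
\end{equation}
This measure is symmetric in $s$ and $t$, and $\sum_tJ_j^\mu(x,s,t)=\mu(s)P_s(x)$. If $\mu$ is a probability vector, it is the law of $j$ observations together with two independent draws from the posterior.

\begin{definition}[One-step disagreement]
For a nonempty set $\mathcal C\subseteq[d]$ and $j\ge0$, let
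\[
\delta_j(\mathcal C)=\sup_\mu\int u\,dJ_j^\mu,
\]
where $\mu$ ranges over the probability vectors supported on $\mathcal C$.
\end{definition}

The prior may be chosen anew for each $j$. This freedom accounts for the fact that, in a nonstationary process, windows of different lengths begin with different laws of the hidden state.

\section{BASIC PROPERTIES AND INFORMATION-THEORETIC CONTEXT}
\label{sec:basic}

We first bound the memory deficit by the one-step disagreement. We then show how far the entropy method reaches.

\subsection{Reduction to a Finite Family}

The reduction compares the window predictor with one that is told a hidden state near the start of the window.

\begin{lemma}[Reduction]\label{lem:reduction}
For a hidden Markov process with an $m$-visible partition, and every $j\ge0$,
\[
V_{m+j}\le\max_{\mathcal C}\delta_j(\mathcal C),
\]
where $\mathcal C$ ranges over the classes.
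\end{lemma}

\begin{proof}
Let $k=m+j$, fix $n\ge k$, and put $\tau=n-j$, so that $\tau\ge m$.

\paragraph{Step 1: Revealing a state.}
Let $\pi^*$ be the conditional law of $X_{n+1}$ given $(S_\tau,X_1^n)$. Then $\pi_{n,n}=\E[\pi^*\mid X_1^n]$, and $\pi_{n,k}$ is a function of $X_1^n$. By convexity,
\begin{equation}\label{eq:reveal}
\E\TV(\pi_{n,n},\pi_{n,k})\le\E\TV(\pi^*,\pi_{n,k}).
\end{equation}

\paragraph{Step 2: Conditioning on the first $m$ letters of the window.}
Condition on a value of $X_{\tau-m+1}^\tau$ of positive probability. The conditional law $\mu$ of $S_\tau$ is supported on one class $\mathcal C$. By homogeneity, the event $\{S_\tau=s,\ X_{\tau+1}^n=x\}$ has conditional probability $\mu(s)P_s(x)$, and on this event
\[
\pi^*=p_s^x,\qquad \pi_{n,k}=\sum_t\frac{\mu(t)P_t(x)}{P_\mu(x)}\,p_t^x.
\]
By convexity again, the conditional expectation of $\TV(\pi^*,\pi_{n,k})$ is at most $\int u\,dJ_j^\mu\le\delta_j(\mathcal C)$. Averaging and using \eqref{eq:reveal} completes the proof.
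\end{proof}

\subsection{Relation to Entropy Bounds}

The next proposition combines the standard Bayes-mixture bound (see, e.g., \cite{hutter}) with the maximal probabilities used in \cite[Lemma~2.1]{npz}. It is not needed for the main theorem, but it has a small constant and serves as a comparison.

\begin{proposition}[Entropy bound]\label{prop:entropy}
For a hidden Markov process with $d$ states, let $w_s=\sup_n\Pp(S_n=s)$ and $w=\sum_sw_s$. Then
\[
\sum_{k\ge0}V_k^2\le\frac12\sum_{s:\,w_s>0}w_s\log\frac{w}{w_s}\le\frac12\,d\log d.
\]
\end{proposition}

\begin{proof}
Let $Q=\sum_s(w_s/w)P_s$, with one-step conditional laws $q^x$. Take $m=0$ in the preceding proof. Among all functions of the window, $\pi_{n,k}$ minimizes $\E\KL(\pi^*\,\|\,\cdot)$. Hence \eqref{eq:reveal}, Pinsker's inequality and Jensen's inequality give
\[
2V_k^2\le\sum_{s:\,w_s>0}w_s\sum_{x\in\A^k}P_s(x)\KL(p_s^x\,\|\,q^x).
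\]
By the chain rule and $Q\ge(w_s/w)P_s$, the inner sums add up over $k$ to at most $\log(w/w_s)$. Finally, $\sum_sw_s\log(w/w_s)\le w\log d\le d\log d$.
\end{proof}

\begin{remark}[Where the logarithm arises]
If the hidden chain is stationary, then $w=1$, and we recover the known bound $\frac12\log d$ \cite{hjw,sklv}. In general, the proof replaces the worst state at each step by the sum over all states. That sum can have total $d\log d$, for example when the observations spell out the binary digits of $S_0$. A linear bound must use the fact that the prior at each step has total mass one.
\end{remark}

\section{SQUARE SUMMABILITY OF THE ONE-STEP DISAGREEMENT}
\label{sec:family}

We return to the setting of Subsection~\ref{subsec:pairs}, with no Markov assumption. The goal of this section is the following result.

\begin{theorem}[Linear bound for finite families]\label{thm:family}
Let $C_0=4\cdot10^7$. For any probability measures $P_1,\dots,P_d$ on $\A^{\mathbb N}$,
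\[
\sum_{j\ge0}\delta_j([d])^2\le C_0\,(d-1).
\]
\end{theorem}

We have not tried to optimize the constant. Subsection~\ref{subsec:two} collects classical estimates for two laws. Subsection~\ref{subsec:trace} controls pairs $(s,t)$ whose past predictions have been close. Subsection~\ref{subsec:self} handles the remaining pairs and completes the proof.

\subsection{Estimates for Two Laws}
\label{subsec:two}

For laws $p,q$ on $\A$, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard relations
\[
\TV(p,q)\le h(p,q)\le\sqrt2,\qquad \sum_a\sqrt{p(a)q(a)}=1-\tfrac12h(p,q)^2.
\]
For $x\in\A^j$, put
\[
H(x,s,t)=\sum_{i=0}^{j-1}h\bigl(p_s^{x_1^i},p_t^{x_1^i}\bigr)^2.
\]
Up to normalization, this is the Hellinger process \cite[Chapter~IV]{js}. Part (i) below is Ville's maximal inequality, and parts (ii) and (iii) are standard facts about Hellinger integrals.

\begin{lemma}[Two-law estimates]\label{lem:two}
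Let $Q$ be a measure on $\A^{\mathbb N}$ of mass at most one, with one-step conditional laws $q^x$ (uniform if $Q(x)=0$). Let $s,t\in[d]$ and $\kappa,\rho>0$.
\begin{enumerate}
\item[(i)] The set $F$ of sequences having a prefix $x$ with $Q(x)<\kappa P_s(x)$ satisfies $Q(F)\le\kappa$.
\item[(ii)] $\displaystyle\sum_{j\ge0}\sum_{x\in\A^j}\one_{\{Q(x)\ge\kappa P_s(x)\}}P_s(x)\TV(p_s^x,q^x)^2\le2\kappa^{-1/2}$.
\item[(iii)] For every $j$, $\displaystyle\sum_{x\in\A^j}\one_{\{H(x,s,t)>\rho\}}\sqrt{P_s(x)P_t(x)}\le e^{-\rho/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum $Q(x)<\kappa P_s(x)$ over the shortest such prefixes, whose cylinders partition $F$.

For (ii), put $b_j=\sum_{x\in\A^j}\sqrt{P_s(x)Q(x)}$. Then $b_0\le1$ and
\[
b_j-b_{j+1}=\tfrac12\sum_{x\in\A^j}\sqrt{P_s(x)Q(x)}\;h(p_s^x,q^x)^2.
\]
On the indicated set we have $P_s(x)\le\kappa^{-1/2}\sqrt{P_s(x)Q(x)}$. Summing over $j$ gives (ii).

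For (iii), the inequality $1-h^2/2\le e^{-h^2/2}$ shows that $\sum_{x\in\A^j}\sqrt{P_s(x)P_t(x)}\,e^{H(x,s,t)/2}$ is nonincreasing in $j$. It equals one at $j=0$.
\end{proof}

\subsection{A Trace-Norm Potential}
\label{subsec:trace}

We now construct a potential that never exceeds $d$ and increases whenever two previously close laws disagree. Matrix potentials have been used to remove logarithmic factors in online learning \cite{christiano}, and the random phases below are the dephasing operation of quantum information theory. The only nontrivial matrix fact we need is that, in the positive semidefinite order, $0\prec G\preceq G'$ implies $G^{-1/2}\succeq G'^{-1/2}$ \cite[Section~V.1]{bhatia}.

A \emph{correlation matrix} is a real positive semidefinite matrix with unit diagonal. For a $d\times d$ correlation matrix $K$ and $y\in[0,\infty)^d$, put $Y=\diag(y)$ and
\[
\Phi(y,K)=\tr\,(YKY)^{1/2}.
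\]
This is the trace norm of $K^{1/2}Y$, whose $s$-th column has length $y_s$. The triangle inequality therefore gives
\begin{equation}\label{eq:subadd}
\Phi(y+y',K)\le\Phi(y,K)+\Phi(y',K),\qquad 0\le\Phi(y,K)\le\sum_sy_s.
\end{equation}

\begin{lemma}[Growth of the potential]\label{lem:growth}
Let $K$ be a correlation matrix, let $\varphi_1,\dots,\varphi_d$ be vectors in a Euclidean space, and put $K'_{st}=K_{st}\exp(-\|\varphi_s-\varphi_t\|^2/2)$. Then $K'$ is a correlation matrix, and $\Phi(y,K')\ge\Phi(y,K)$ for all $y\ge0$. Moreover, if $\mu\ge0$ and $\sum_v\mu(v)y_v>0$, then
\begin{equation}\label{eq:growth}
\sum_{s,t}\frac{\mu(s)y_s\,\mu(t)y_t}{\sum_v\mu(v)y_v}\bigl(K_{st}^2-K_{st}'^{\,2}\bigr)\le8\|\mu\|_2\bigl(\Phi(y,K')-\Phi(y,K)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $K$ is positive definite and that all entries of $y$ and $\mu$ are positive.

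\paragraph{Step 1: Random phases.}
Let $g$ be a standard Gaussian vector, and let $U$ be the diagonal unitary matrix with entries $\exp(\mathrm i\langle g,\varphi_s\rangle)$. Then $K'=\E[UKU^*]$, so $K'$ is a positive definite correlation matrix. Define the Hermitian matrices
\[
Z=U(YKY)^{1/2}U^*,\qquad R=(YK'Y)^{1/2},\qquad D=Z-R,\qquad W=\E[D^2]\succeq0.
\]
We have $\E[Z^2]=R^2$, $\tr Z=\Phi(y,K)$ and $\tr R=\Phi(y,K')$. Expanding $D^2$ gives
\begin{equation}\label{eq:gain}
\tr(R^{-1}W)=\tr(R^{-1}\E[Z^2])-2\,\E[\tr Z]+\tr R=2\bigl(\Phi(y,K')-\Phi(y,K)\bigr).
\end{equation}
In particular, the last expression is nonnegative.

\paragraph{Step 2: A bound for each pair.}
The entry $(Z^2)_{st}$ has constant modulus $y_sy_t|K_{st}|$ and mean $(R^2)_{st}=y_sy_tK'_{st}$. Hence
\[
\E\bigl|(Z^2-R^2)_{st}\bigr|^2=y_s^2y_t^2\bigl(K_{st}^2-K_{st}'^{\,2}\bigr).
\]
Let $e_s$ denote the coordinate vectors. Since $Z^2-R^2=ZD+DR$, $\|Ze_s\|=y_s$ and $\|Re_t\|=y_t$, we also have
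\[
\bigl|(Z^2-R^2)_{st}\bigr|\le y_s\|De_t\|+y_t\|De_s\|.
\]
Squaring and taking expectations yields
\[
K_{st}^2-K_{st}'^{\,2}\le2\Bigl(\frac{W_{ss}}{y_s^2}+\frac{W_{tt}}{y_t^2}\Bigr).
\]
The left side of \eqref{eq:growth} is thus at most $4\sum_s\mu(s)W_{ss}/y_s$.

\paragraph{Step 3: Comparison with a diagonal matrix.}
Since $|K'_{st}|\le1$, the Cauchy--Schwarz inequality gives, for every $z\in\mathbb C^d$,
\[
z^*R^2z\le\Bigl(\sum_s|z_s|y_s\Bigr)^2\le\|\mu\|_2^2\sum_s|z_s|^2\frac{y_s^2}{\mu(s)^2}.
\]
Taking inverse square roots, we obtain $R^{-1}\succeq\|\mu\|_2^{-1}\diag(\mu(s)/y_s)$. Therefore
\[
\sum_s\mu(s)W_{ss}/y_s\le\|\mu\|_2\tr(R^{-1}W).
\]
Together with Step 2 and \eqref{eq:gain}, this proves \eqref{eq:growth}.
\end{proof}

\begin{proposition}[Pairs with close past predictions]\label{prop:close}
Let $\rho\ge2$, and let $\mu_0,\dots,\mu_{N-1}$ be weight vectors with entries at most $\eta$. Then
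\[
\sum_{j<N}\int_{\{H\le\rho\}}u^2\,dJ_j^{\mu_j}\le40\,\rho\,d\sqrt\eta.
\]
\end{proposition}

\begin{proof}
For a word $x$, put $y^x=(P_s(x))_s$ and $K^x_{st}=\exp(-H(x,s,t)/(2\rho))$. The matrix $K^{xa}$ does not depend on the letter $a$; call it $K^{x+}$. It arises from $K^x$ as in Lemma~\ref{lem:growth}, with $\varphi_s=\sqrt{p_s^x/\rho}$. For the empty word, $K^x$ is the all-ones matrix. By induction, every $K^x$ is a correlation matrix.

Let $\Phi_j=\sum_{x\in\A^j}\Phi(y^x,K^x)$. Since $y^x=\sum_ay^{xa}$, \eqref{eq:subadd} gives
\[
\sum_{x\in\A^j}\Phi(y^x,K^{x+})\le\Phi_{j+1},\qquad 0\le\Phi_j\le d.
\]
Suppose that $H(x,s,t)\le\rho$, and write $h=h(p_s^x,p_t^x)$. As $h^2/\rho\le1$,
\[
(K^x_{st})^2-(K^{x+}_{st})^2\ge e^{-1}\bigl(1-e^{-h^2/\rho}\bigr)\ge e^{-1}(1-e^{-1})\frac{h^2}{\rho}\ge\frac{u(x,s,t)^2}{5\rho}.
\]
For all other pairs the left side is nonnegative. Apply \eqref{eq:growth} at each $x\in\A^j$, using $\|\mu_j\|_2\le\sqrt\eta$. Words with $P_{\mu_j}(x)=0$ contribute nothing to the integral and do not decrease the potential. Thus the $j$-th integral is at most $40\rho\sqrt\eta\,(\Phi_{j+1}-\Phi_j)$, and the sum telescopes.
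\end{proof}

\subsection{A Self-Bounding Inequality}
\label{subsec:self}

Proposition~\ref{prop:close} alone is not sufficient. A law of large weight can be confused with a mixture of many laws of small weight while being far from each of them. We deal with this by comparing each law of large weight with a single averaged mixture. This leads back to the same problem with smaller weights, so we prove an inequality that improves as the weights decrease.

For $\sigma>0$ and $u\ge0$, define the Huber-type loss
\[
\psi_\sigma(u)=\frac{\sigma u^2}{\sigma+u}.
\]
It is increasing and convex, and it satisfies $\psi_\sigma(u)\le\min(u^2,\sigma u)$ and $\psi_\sigma(2u)\le4\psi_\sigma(u)$. Consequently
\begin{equation}\label{eq:triangle}
\psi_\sigma(u+u')\le2\psi_\sigma(u)+2\psi_\sigma(u').
\end{equation}
Moreover, for $\lambda\ge1$,
\begin{equation}\label{eq:scale}
\psi_\sigma(u)\le\lambda\sigma^2+\frac2\lambda\,\psi_{\lambda\sigma}(u).
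\end{equation}
Indeed, if $u\le\lambda\sigma$, then $\sigma u\le\lambda\sigma^2$. If $u>\lambda\sigma$, then $\psi_{\lambda\sigma}(u)\ge\lambda\sigma u/2$.

\begin{proposition}[Weighted disagreement bound]\label{prop:self}
Let $0<\eta\le1$, let $\mu_0,\dots,\mu_{N-1}$ be weight vectors with entries at most $\eta$, and let $\sigma_0,\dots,\sigma_{N-1}>0$. Then
\begin{equation}\label{eq:self}
\sum_{j<N}\int\psi_{\sigma_j}(u)\,dJ_j^{\mu_j}\le34000\;d^{2/3}\eta^{1/6}\Bigl(\sum_{j<N}\sigma_j^2\Bigr)^{1/3}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $N$ and the family $(P_s)$. Let $\Lambda$ be the least constant that can replace $34000$ in \eqref{eq:self} for all choices of $\eta$, $(\mu_j)$ and $(\sigma_j)$. We show that $\Lambda$ is finite and that $\Lambda\le\frac34\Lambda+8488$. For a given choice, write
\[
J_j=J_j^{\mu_j},\qquad T=\sum_j\sigma_j^2,\qquad B=d^{2/3}\eta^{1/6}T^{1/3},\qquad\zeta=B/T.
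\]
Then
\begin{equation}\label{eq:B}
B=\zeta T=d\,\eta^{1/4}\zeta^{-1/2}.
\end{equation}

\paragraph{Step 1: Finiteness and exceptional sets.}
As $u\le1$, we have $\psi_{\sigma_j}(u)\le\min(1,\sqrt T)\le T^{1/3}$. The mass of $J_j$ is at most $d\eta\le d\eta^{1/6}$. Hence $\Lambda\le Nd^{1/3}<\infty$.

Apply \eqref{eq:scale} with $\lambda=512$, and use the definition of $\Lambda$ for the scales $512\sigma_j$. Since $2\cdot512^{-1/3}=1/4$, any sets $E_j\subseteq\A^j\times[d]^2$ satisfy
\begin{equation}\label{eq:exceptional}
\sum_j\int_{E_j}\psi_{\sigma_j}(u)\,dJ_j\le512\sum_j\sigma_j^2J_j(E_j)+\tfrac14\Lambda B.
\end{equation}
If $\zeta\ge1$, take each $E_j$ to be the whole space. Since $T\le B$, the left side of \eqref{eq:self} is then at most $(512+\Lambda/4)B$. From now on assume $\zeta<1$.

\paragraph{Step 2: Averaged mixtures and four types of triples.}
Set
\[
\eta_1=2^{-12}\eta,\qquad\kappa=\eta_1\zeta,\qquad\eta_2=\eta\,(\kappa/128)^6,\qquad\rho=2+2\log\frac1{\eta_2\zeta}.
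\]
Call $s$ \emph{heavy} at step $j$ if $\mu_j(s)>\eta_1$, and \emph{light} if $\mu_j(s)\le\eta_2$. Since $\eta_2<\eta_1$, no index is both. Let $\beta_j$ be obtained from $\mu_j$ by keeping only the light entries. For each $s$, define
\[
T_s=\sum_{j:\ s\text{ heavy at }j}\sigma_j^2,\qquad
\gamma_s=\frac1{T_s}\sum_{j:\ s\text{ heavy at }j}\sigma_j^2\beta_j,\qquad
Q_s=P_{\gamma_s},
\]
with $\gamma_s=0$ if $T_s=0$. Each $\gamma_s$ is a weight vector with entries at most $\eta_2$, and it does not depend on $j$. At most $1/\eta_1$ indices are heavy at any step, so $\sum_sT_s\le T/\eta_1$.

At step $j$, every triple $(x,s,t)$ is of at least one of the following types, possibly after exchanging $s$ and $t$:
\begin{enumerate}
\item[(I)] Neither index is heavy.
\item[(II)] Neither index is light, and $H(x,s,t)\le\rho$.
\item[(III)] Either (a) neither index is light and $H(x,s,t)>\rho$, or (b) $s$ is heavy, $t$ is light and $Q_s(x)<\kappa P_s(x)$.
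\item[(IV)] $s$ is heavy, $t$ is light and $Q_s(x)\ge\kappa P_s(x)$.
\end{enumerate}
We bound the contribution of each type to the left side of \eqref{eq:self}. The exchange of $s$ and $t$ costs a factor $2$ in (III)(b) and (IV).

\paragraph{Step 3: Type (I).}
Let $\mu_j'$ be obtained from $\mu_j$ by setting the heavy entries to zero. On triples of type (I) we have $J_j\le J_j^{\mu_j'}$, because the denominator in \eqref{eq:J} can only decrease. The entries of $\mu_j'$ are at most $\eta_1$. The contribution is therefore at most
\begin{equation}\label{eq:I}
\Lambda(\eta_1/\eta)^{1/6}B=\tfrac14\Lambda B.
\end{equation}

\paragraph{Step 4: Type (II).}
Since $\eta_2\zeta=2^{-114}(\eta\zeta)^7$, we have
\[
\rho\le161+14\log\frac1{\eta\zeta}\le161\,(\eta\zeta)^{-1/4}.
\]
By $\psi_\sigma(u)\le u^2$, Proposition~\ref{prop:close} and \eqref{eq:B}, the contribution is at most
\begin{equation}\label{eq:II}
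6440\,d\,\eta^{1/4}\zeta^{-1/4}\le6440B.
\end{equation}

\paragraph{Step 5: Type (III).}
From \eqref{eq:J} we get $J_j(x,s,t)\le\sqrt{\mu_j(s)\mu_j(t)P_s(x)P_t(x)}$. If $s$ is not light, then $\sqrt{\mu_j(s)}\le\mu_j(s)/\sqrt{\eta_2}$. By Lemma~\ref{lem:two}(iii), the triples in (a) thus have $J_j$-mass at most $e^{-\rho/2}/\eta_2\le\zeta$.

For (b), let $F_s$ be the set in Lemma~\ref{lem:two}(i) for $Q=Q_s$. For fixed $x$ and $s$, the sum of $J_j(x,s,t)$ over light $t$ is at most $P_{\beta_j}(x)$. The masses of the triples in (b), weighted by $\sigma_j^2$ and summed over $j$, are therefore at most
\[
2\sum_s\ \sum_{j:\ s\text{ heavy at }j}\sigma_j^2P_{\beta_j}(F_s)=2\sum_sT_s\,Q_s(F_s)\le\frac{2\kappa T}{\eta_1}=2\zeta T.
\]
The total weighted mass of type (III) is at most $3\zeta T=3B$. By \eqref{eq:exceptional}, its contribution is at most
\begin{equation}\label{eq:III}
1536B+\tfrac14\Lambda B.
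\end{equation}

\paragraph{Step 6: Type (IV).}
We may assume $P_s(x)>0$, since otherwise the triple has no mass. Then $Q_s(x)>0$, and the one-step conditional law of $Q_s$ is
\[
q_s^x=\sum_v\frac{\gamma_s(v)P_v(x)}{Q_s(x)}\,p_v^x.
\]
The triangle inequality through $q_s^x$, \eqref{eq:triangle}, and the convexity of $\psi_{\sigma_j}(\TV(\cdot,p_t^x))$ give
\begin{equation}\label{eq:split}
\psi_{\sigma_j}(u(x,s,t))\le2\TV(p_s^x,q_s^x)^2+2\sum_v\frac{\gamma_s(v)P_v(x)}{Q_s(x)}\,\psi_{\sigma_j}(u(x,v,t)).
\end{equation}

For the first term, use $\sum_tJ_j(x,s,t)\le\eta P_s(x)$ and apply Lemma~\ref{lem:two}(ii) once for each $s$. Including the factor $2$ for the exchange, this term contributes at most
\begin{equation}\label{eq:IVa}
8\,\eta\,d\,\kappa^{-1/2}=512\,d\,\eta^{1/2}\zeta^{-1/2}\le512B.
\end{equation}

The second term contributes at most $4\sum_j\int\psi_{\sigma_j}(u)\,d\omega_j$, where
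\[
\omega_j(x,v,t)=\one_{\{t\text{ light at }j\}}\sum_{\substack{s\text{ heavy at }j\\ Q_s(x)\ge\kappa P_s(x)>0}}J_j(x,s,t)\,\frac{\gamma_s(v)P_v(x)}{Q_s(x)}.
\]
The marginals of this measure satisfy
\[
\sum_t\omega_j(x,v,t)\le\frac1\kappa\sum_s\mu_j(s)\gamma_s(v)P_v(x),\qquad
\sum_v\omega_j(x,v,t)\le\beta_j(t)P_t(x).
\]
Let $\nu_j=\frac12\bigl(\beta_j+\sum_s\mu_j(s)\gamma_s\bigr)$. This is a weight vector with entries at most $\eta_2$. Each of the two marginals, evaluated at an index $z$, is at most $(2/\kappa)\,\nu_j(z)P_z(x)$. In particular, $\omega_j(x,\cdot,\cdot)=0$ if $P_{\nu_j}(x)=0$. For all other $x$, average the inequality
\[
\psi_{\sigma_j}(u(x,v,t))\le2\psi_{\sigma_j}(u(x,v,z))+2\psi_{\sigma_j}(u(x,z,t))
\]
over $z$ with weights $\nu_j(z)P_z(x)/P_{\nu_j}(x)$, and integrate against $\omega_j$. This gives
\[
\int\psi_{\sigma_j}(u)\,d\omega_j\le\frac8\kappa\int\psi_{\sigma_j}(u)\,dJ_j^{\nu_j}.
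\]
By the definition of $\Lambda$, the second term of \eqref{eq:split} contributes at most
\begin{equation}\label{eq:IVb}
\frac{32}\kappa\,\Lambda(\eta_2/\eta)^{1/6}B=\tfrac14\Lambda B.
\end{equation}

\paragraph{Step 7: Conclusion.}
Adding \eqref{eq:I}, \eqref{eq:II}, \eqref{eq:III}, \eqref{eq:IVa} and \eqref{eq:IVb} bounds the left side of \eqref{eq:self} by $(\frac34\Lambda+8488)B$. By Step 1, this bound also holds when $\zeta\ge1$. Hence $\Lambda\le\frac34\Lambda+8488$. As $\Lambda$ is finite, $\Lambda\le33952$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
If $d=1$, then $u=0$. Let $d\ge2$, choose any probability vectors $\mu_0,\dots,\mu_{N-1}$, and put
\[
a_j=\int u\,dJ_j^{\mu_j},\qquad T=\sum_{j<N}a_j^2.
\]
Apply Proposition~\ref{prop:self} with $\eta=1$ and $\sigma_j=a_j$, letting $\sigma_j\downarrow0$ whenever $a_j=0$. Each $J_j^{\mu_j}$ is a probability measure and $\psi_a(a)=a^2/2$. Jensen's inequality therefore gives $T/2\le34000\,d^{2/3}T^{1/3}$. Thus
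\[
T\le68000^{3/2}\,d\le2\cdot10^7\,d\le C_0(d-1).
\]
Take the supremum over each $\mu_j$ separately, and let $N\to\infty$.
\end{proof}

\section{FINITE-HISTORY MEMORY PREDICTION EXCESS WITH HIDDEN STATES}
\label{sec:hmm}

We now apply Theorem~\ref{thm:family} to hidden Markov processes. We prove the saturation theorem, show that it has the right order, and restate it in terms of the minimal memory length.

\subsection{Quantitative Saturation of the FH-MPE}

The total squared deficit beyond length $m$ is controlled by the number of states minus the number of visible classes.

\begin{theorem}[Quantitative saturation]\label{thm:main}
Let $\{X_n\}$ be a hidden Markov process with $d$ states, on any finite alphabet and with any initial law. If it has an $m$-visible partition with $r$ classes, then
\begin{equation}\label{eq:main}
\sum_{k\ge m}\ \sup_{n\ge k}\bigl(\Delta_n^{\mem}-\Delta_{n,k}^{\mem}\bigr)^2\le\sum_{k\ge m}V_k^2\le C_0\,(d-r).
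\end{equation}
In particular, for all $n\ge k\ge m$,
\begin{equation}\label{eq:rate}
0\le\Delta_n^{\mem}-\Delta_{n,k}^{\mem}\le\sqrt{\frac{C_0\,(d-r)}{k-m+1}}.
\end{equation}
One may always take $m=0$ and $r=1$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:main} follows from \eqref{eq:mono}. By Lemma~\ref{lem:reduction}, and Theorem~\ref{thm:family} applied to $(P_s)_{s\in\mathcal C}$ for each class $\mathcal C$,
\[
\sum_{j\ge0}V_{m+j}^2\le\sum_{\mathcal C}\sum_{j\ge0}\delta_j(\mathcal C)^2\le C_0\sum_{\mathcal C}(|\mathcal C|-1)=C_0(d-r).
\]
Since $\Gamma_k$ is nonincreasing, $(k-m+1)\Gamma_k^2\le C_0(d-r)$, which is \eqref{eq:rate}.
\end{proof}

\begin{remark}[Exact saturation and the role of homogeneity]
When $r=d$, \eqref{eq:rate} says that $\Delta_{n,k}^{\mem}=\Delta_n^{\mem}$ for all $m\le k\le n$. This is the saturation theorem of \cite{jiang}. In this case the kernel may even depend on time, as it may in \cite{jiang}: the window determines $S_\tau$, so the right side of \eqref{eq:reveal} vanishes.

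When $r<d$, homogeneity cannot be dropped. Let the hidden state be a fixed fair bit that is emitted at times $1$ and $n+1$, with $0$ emitted at all other times. Then $\Delta_n^{\mem}-\Delta_{n,k}^{\mem}=1/2$ for every $k<n$.
\end{remark}

The optimal window predictor depends on $n$ and on the initial law. The same guarantee can be attained without knowing either.

\begin{corollary}[One rule for all times and all initial laws]
For every kernel $\Pi$ with $d$ states and every $k\ge0$, there is a randomized rule $\hat f:\A^k\to\A$ such that, for every initial law and every $n\ge k$,
\[
\Pp\bigl(\hat f(X_{n-k+1}^n)=X_{n+1}\bigr)\ge\E[M_{n,n}]-\sqrt{\frac{C_0(d-1)}{k+1}}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:family}, some $j\le k$ satisfies $\delta_j([d])^2\le C_0(d-1)/(k+1)$. For $f:\A^j\to\A$ and $s\in[d]$, put
\[
\ell(f,s)=\sum_{x\in\A^j}P_s(x)\Bigl(\max_ap_s^x(a)-p_s^x(f(x))\Bigr).
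\]
Given a probability vector $\mu$, let $p_\mu^x$ be the one-step conditional law of $P_\mu$, and let $f(x)$ maximize $p_\mu^x$. Then
\[
\sum_s\mu(s)\ell(f,s)=\sum_{s,x}\mu(s)P_s(x)\Bigl(\max_ap_s^x(a)-\max_ap_\mu^x(a)\Bigr)\le\int u\,dJ_j^\mu\le\delta_j([d]).
\]
By von Neumann's minimax theorem for finite games, there is a random $f$ with $\E\,\ell(f,s)\le\delta_j([d])$ for every $s$. Draw it independently of the process and apply it to the last $j$ observations. Let $\pi^*$ be the conditional law of $X_{n+1}$ given $(S_{n-j},X_1^n)$. The success probability equals $\E[\max_a\pi^*(a)]-\E\,\ell(f,S_{n-j})$, and the first term is at least $\E[M_{n,n}]$ by Jensen's inequality.
\end{proof}

\subsection{Sharpness of the Bound}

The lower bound uses a hidden bit that is weakly revealed once in each turn of a cycle. A cycle plays a similar role in the example of Kozma and Zeitouni reported in \cite[Claim~2.1]{npz}.

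\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $d\ge2$ and $k\ge0$, there is a binary hidden Markov process with $d$ states such that, for infinitely many $n$,
\begin{equation}\label{eq:lower}
\Delta_n^{\mem}-\Delta_{n,k}^{\mem}>\frac1{12}\sqrt{\frac{d-1}{k+d}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $c=\lfloor d/2\rfloor$, $q=\lfloor k/c\rfloor$ and $\theta=1/(4\sqrt{q+1})$.

\paragraph{Step 1: The process.}
Let $\xi$ be a fair bit, and let $S_i=(i\bmod c,\ \xi)$. If $d$ is odd, add one unused state. When $c$ divides $i$, let $X_i$ equal $\xi$ with probability $\frac12+\theta$ and $1-\xi$ otherwise, independently given $\xi$. At all other times let $X_i=0$.

\paragraph{Step 2: The two accuracies.}
Take $n\ge k$ such that $c$ divides $n+1$. Given a $\sigma$-algebra $\mathcal G\subseteq\sigma(X_1^n)$, the best probability of guessing $X_{n+1}$ is
\[
\tfrac12+\theta\,\E\bigl|2\Pp(\xi=1\mid\mathcal G)-1\bigr|.
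\]
For the full history this tends to $\frac12+\theta$ as $n\to\infty$, by the law of large numbers.

The window of length $k$ contains exactly $q$ noisy copies of $\xi$. For this window, the expectation above is the total variation distance between the laws of these copies under $\xi=0$ and $\xi=1$. Their Hellinger affinity is $(1-4\theta^2)^{q/2}$, so the distance is at most
\[
\sqrt{1-(1-4\theta^2)^q}\le2\theta\sqrt q\le\tfrac12.
\]

\paragraph{Step 3: Conclusion.}
Along these $n$, the lower limit of the left side of \eqref{eq:lower} is at least $\theta/2=1/(8\sqrt{q+1})$. Since $c\ge(d-1)/2$, we have $q+1\le2(k+d)/(d-1)$. The claim follows from $8\sqrt2<12$.
\end{proof}

Theorem~\ref{thm:lower}, the bound \eqref{eq:rate} with $m=0$ and $r=1$, and the trivial bound $\Gamma_k\le1$ together prove \eqref{eq:intro}.

\begin{remark}[Positivity does not help]
For fixed $n$, the left side of \eqref{eq:lower} is continuous in the parameters of the process. The inequality therefore also holds, at some time $n$, for a process whose initial, transition and emission probabilities are all positive.
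\end{remark}

\subsection{Minimal Memory Length at a Given Tolerance}

By Theorem~\ref{thm:lower}, the exact memory length $L_n$ of \cite{jiang} cannot be bounded in terms of $d$ alone, even for $d=2$. We therefore allow a tolerance.

\begin{definition}[Minimal memory length at tolerance $\varepsilon$]
For $\varepsilon\ge0$, let
\[
L_n(\varepsilon)=\min\bigl\{k\in\{0,\dots,n\}:\ \Delta_{n,k}^{\mem}\ge\Delta_n^{\mem}-\varepsilon\bigr\}.
\]
Thus $L_n(0)=L_n$.
\end{definition}

\begin{theorem}[Sharp order of the minimal memory length]\label{thm:length}
Under the assumptions of Theorem~\ref{thm:main}, for every $n$ and every $\varepsilon>0$,
\begin{equation}\label{eq:length}
L_n(\varepsilon)\le m+\frac{C_0\,(d-r)}{\varepsilon^2}.
\end{equation}
Moreover, if $|\A|\ge2$, $d\ge2$ and $0<\varepsilon\le1/24$, then
\begin{equation}\label{eq:order}
\frac{d-1}{288\,\varepsilon^2}\le\sup L_n(\varepsilon)\le\frac{C_0\,(d-1)}{\varepsilon^2},
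\end{equation}
where the supremum is over all $n$ and all hidden Markov processes on $\A$ with $d$ states.
\end{theorem}

\begin{proof}
Let $k=m+\lfloor C_0(d-r)/\varepsilon^2\rfloor$. If $n\ge k$, then \eqref{eq:rate} gives $L_n(\varepsilon)\le k$. If $n<k$, then $L_n(\varepsilon)\le n<k$. This proves \eqref{eq:length}, and taking $m=0$, $r=1$ gives the upper bound in \eqref{eq:order}.

For the lower bound, put $b=(d-1)/(288\varepsilon^2)$ and $k=\lfloor b\rfloor$. Since $\varepsilon\le1/24$, we have $b\ge2(d-1)\ge d$. Hence $k+d\le2b$, and the right side of \eqref{eq:lower} is at least $\varepsilon$. By Theorem~\ref{thm:lower} and monotonicity, $L_n(\varepsilon)\ge k+1>b$ for some process and some $n$.
\end{proof}

\begin{remark}[Comparison of the three settings]
For an $m$-th order Markov chain, letting $\varepsilon\downarrow0$ in \eqref{eq:length} gives the bound $L_n\le m$ of \cite{jiang}. With $d$ hidden states, a memory of order $\varepsilon^{-2}\log d$ suffices on average over time \cite{sklv}. Theorem~\ref{thm:length} shows that accuracy at every time requires, in the worst case, a memory of order exactly $\varepsilon^{-2}d$.
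\end{remark}

\end{document}
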